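# Markov Switching Component GARCH Model: PSPACE-Hardness of Stability for a Large Fixed Number of Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov switching component GARCH model of Alemohammad, Rezakhah and Alizadeh mixes two GARCH recursions in each regime, with weights that depend on the last return. For every set $L$ of integers decidable in linear space, we construct a family of these models with a fixed number of regimes and with parameters that are rational functions of $n$. For large $n$, the $n$-th model, started from unit variances, has bounded variance exactly when $n\in L$. Hence, for some fixed number of regimes and rational parameters written in binary, three problems are PSPACE-hard: deciding stability in variance, deciding strict stationarity, and bounding the long-run variance of a stable model within a certain exponential factor. The hard models have some persistence coefficients slightly above one. Their ARCH coefficients are very small, and are zero for the last two problems. For two regimes, we prove that the stability region belongs to no o-minimal structure containing the exponential function.

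*Keywords:* Component GARCH models, Markov switching, Stability, Strict stationarity, Computational complexity, Counter machines.

*Mathematics Subject Classification:* 62M10, 60J05, 68Q17, 03C64.

## 1 Introduction

Since the work of Engle [9] and Bollerslev [6], a new volatility model has usually come with a condition on its parameters that keeps the variance finite. For the GARCH(1,1) model this is one linear inequality. For the Markov switching GARCH model of Haas, Mittnik and Paolella [12], in which several variance recursions run in parallel, it is an inequality for a spectral radius (see also Liu [14] and Abramson and Cohen [1]). Tai [18] gives a recent criterion of this kind for Markov switching affine recurrences. Stability conditions for nonlinear models without switching were obtained by Cline and Pu [8] and Meitz and Saikkonen [15]. Alemohammad, Rezakhah and Alizadeh [2] combined parallel regimes with time varying component weights, in the manner of Bauwens and Storti [4]. For the resulting MS-CGARCH model they proposed a spectral radius condition and an upper bound for the limiting second moment.

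A different line of work gives lower bounds by embedding a computation in a stochastic system. Gamarnik [11] used counter machines to show that stability of constrained random walks is undecidable. Baeumer and Kresin [3] recently proved that stationarity of signed ReLU Hawkes processes is undecidable when the dimension is part of the input. Bhatnagar, Bogdanov and Mossel [5] proved that testing convergence of Markov chains described by circuits is PSPACE-hard. Closest to our setting, Braverman, Rojas and Schneider [7] gave space lower bounds for computing invariant measures of interval maps with small additive Gaussian noise. There, both the map and the noise level can be chosen to suit the computation.

Here we ask how far the condition and the bound of [2] can be sharpened. We prove that there is a fixed number of regimes for which the following problems are PSPACE-hard, when the parameters are rational and written in binary:

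- deciding whether the variance stays bounded, starting from unit variances;
- deciding whether a strictly stationary solution exists;
- bounding the long-run variance of a stable model within a factor $2^{\alpha\ell}$, where $\ell$ is the input length and $\alpha>0$ is a certain constant.

So, unless P = PSPACE, no condition that can be checked in polynomial time is both necessary and sufficient. We know of no published result of this kind for a GARCH-type model. The dimension, the weight function and the standard normal shocks are all fixed, and only the parameter values vary. For two regimes we prove, with no complexity assumption, that no finite formula built from arithmetic, spectral radii, exponentials, logarithms and the normal distribution function describes the stability region.

These are worst-case results. The number of regimes in the hardness theorem is large, and the parameters range over many orders of magnitude. Some persistence coefficients of the second component exceed one, though by an arbitrarily small amount. The ARCH coefficients can be positive in the first problem and are zero in the other two.

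The proof uses the particular structure of [2]. The parallel variances serve as memory, and the regime-specific slopes let the size of a return select which variance is changed. There are two main difficulties. The regime chain is exogenous, so it cannot branch on the result of a computation. Also, a variance can be read only through a return, whose relative noise is of order one, while we must store many bits in it.

Section 2 recalls the model and Section 3 describes the construction. Section 4 derives its properties and the main theorem. Section 5 gives the computational lower bounds, Section 6 treats two regimes, and Section 7 contains closing remarks.

## 2 Markov Switching Component GARCH Model

Let $\{\varepsilon_t\}$ be iid standard normal. Let $\{Z_t\}$ be an independent, irreducible and aperiodic Markov chain on $\{1,\dots,K\}$, with transition probabilities $p_{ij}$ and stationary law $\pi$. The model of [2] is

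$$y_t=\varepsilon_t\sqrt{H_{t,Z_t}},\tag{2.1}$$

$$\begin{aligned}H_{t+1,j}={}&w(\gamma_jy_t)\,(a_{0j}+a_{1j}y_t^2+a_{2j}H_{t,j})\\&+(1-w(\gamma_jy_t))\,(b_{0j}+b_{1j}y_t^2+b_{2j}H_{t,j}),\end{aligned}\tag{2.2}$$

where $w(x)=(1-e^{-|x|})/(1+e^{-|x|})=\tanh(|x|/2)$. The intercepts $a_{0j},b_{0j}$ and the slopes $\gamma_j$ are positive. The ARCH coefficients $a_{1j},b_{1j}$ and the persistence coefficients $a_{2j},b_{2j}$ are nonnegative.

We call $H_{t,Z_t}$ the *active variance* and $w(\gamma_jy_t)$ the *weight* of regime $j$. The total coefficient of $H_{t,j}$ in (2.2), which lies between $a_{2j}$ and $b_{2j}$, is its *multiplier*.

The *standard start* is $Z_0\sim\pi$ and $H_{0,j}=1$ for all $j$. The model is *stable* if $\sup_tEy_t^2<\infty$ from this start. A *stationary solution* is the process started from an invariant probability of the Markov chain $(Z_t,H_{t,1},\dots,H_{t,K})$.

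We use repeatedly that

$$w(x)\le |x|/2,\qquad 1-w(x)\le 2e^{-|x|}.\tag{2.3}$$

Put $m(h)=Ew(\sqrt h\,\varepsilon_0)$ and $\mu=m(1)$. The function $m$ is increasing and continuously differentiable on $(0,\infty)$, with $m'(1)>0$. By (2.3), $\mu<0.4$.

**Remark 2.1.** Two regimes with the same coefficients and slope have equal variances at all times under the standard start. This also holds in every stationary solution. Indeed, at each step both variances undergo the same nondecreasing affine map with positive intercept. The absolute value of their log-ratio therefore strictly decreases unless it is zero, and stationarity forces it to be zero.

## 3 Construction of the Model

Fix a set $L$ of positive integers such that membership of $n$ can be decided in space $O(\log n)$, that is, in space linear in the binary length of $n$. Throughout, $n$ is large. Constants in $O(\cdot)$ may depend on $L$ and on the order of the moment considered, but not on $n$.

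### 3.1 Counter programs

A *program* acts on integer counters $c_1,\dots,c_d$, all initially zero. It is a finite list of instructions of two kinds:

- **(T)** if $c_i>0$ (or, alternatively, if $c_i\le0$), add $1$ to $c_j$ (or, alternatively, subtract $1$);
- **(C)** with probability $1/n$, add $1$ to $c_j$.

The list is executed repeatedly, without jumps. One execution is a *pass*. The input $n$ enters only through the coin in (C).

**Lemma 3.1.** *There are a program and an integer $r\ge1$, both independent of $n$, with the following property. With probability $1-O(n^{-2})$, after pass $n^r$ and after every later pass, $c_1>0$ holds if and only if $n\in L$.*

**Proof.** We first describe an ordinary counter machine, with finite control and access to the coin. It tosses until it has seen four heads, which takes $U$ tosses. It then tosses until it has seen $U^8$ further heads, which takes $U'$ tosses, and rounds $U'/U^8$ to the nearest integer.

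A union bound gives $P(U\le\sqrt n)\le n^{-2}$. Given $U>\sqrt n$, the ratio $U'/U^8$ has mean $n$ and variance at most $n^2/U^8\le n^{-2}$. By the inequalities of Chebyshev and Markov, with probability $1-O(n^{-2})$ the rounded value is $n$, and $U\le n^3$ and $U'\le n^{27}$. The arithmetic, done in unary, then takes $n^{O(1)}$ steps.

The machine next decides whether $n\in L$ by the classical simulation [16, 10], in which the two halves of a Turing tape are stored as integers. The tape has $O(\log n)$ cells, so these integers and the running time are $n^{O(1)}$. The machine sets a reserved counter $c_1$ to one if it accepts, and then idles.

It remains to remove the jumps. Consider a command "if the sign conditions $G_1,\dots,G_k$ all hold, perform a list of updates". Take a spare counter $z=0$. For each $i$, add $1$ to $z$ if $G_i$ fails. Perform each update under the test $z\le0$. Then repeat $k$ times the instruction "if $z>0$, subtract $1$ from $z$". This implements the command with instructions (T).

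Store the control state in binary, with the initial state coded by zeros. Each transition of the machine is then such a command. Begin each pass with an instruction (C) on a coin flag. Let every transition require that a second flag is zero, and set that flag. End the pass by clearing both flags. Each pass now performs one step of the machine with a fresh coin. ∎

### 3.2 Coefficients

Set $N=d+3$ and

$$\eta=n^{-r-6},\quad u=1+\eta,\quad \lambda=\eta^{12},\quad \tau=n\eta^{-14},\quad \delta=\eta^{16},\quad R=\delta^{-4},$$

$$\omega=R^{-14},\qquad v_k=R^{4k+4},\qquad V=v_{d+1},\qquad A=v_{d+2}.$$

Choose any $\hat\mu$ and $\zeta$ with

$$|\hat\mu-\mu|\le\eta^3,\qquad 0\le\zeta\le R^{-15}/A,\tag{3.1}$$

and let $\bar w=(d+1+\hat\mu+\eta^2)/N$. All ARCH coefficients equal $\zeta$. Every regime has one of the following types.

| Type | $a_0$ | $b_0$ | $a_2$ | $b_2$ | $\gamma$ |
|---|---|---|---|---|---|
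| source $S_k$, $0\le k\le d$ | $v_k$ | $v_k$ | $0$ | $0$ | $1$ |
| counter $C_j$, $1\le j\le d$ | $\omega_j$ | $\omega_j$ | $(1-\lambda)u^{-j-2}$ | $(1-\lambda)u^{d+1-j}$ | $R^{-2j-1}$ |
| comparator $Q$ | $\omega$ | $\omega$ | $1+\eta^3(\bar w-1)$ | $1+\eta^3\bar w$ | $1$ |
| relay $W_{k,l}$ | $v_k$ | $v_l$ | $0$ | $0$ | $R$ |
| detector $D$ | $1$ | $1$ | $1/10$ | $1+1/\tau$ | $R^{-2d-5}$ |

For the counter $C_j$,

$$b_2^{\,j+2}a_2^{\,d+1-j}=(1-\lambda)^N,\qquad b_2/a_2=u^N.\tag{3.2}$$

To define its intercept, apply $x\mapsto\omega_j+b_2x$ exactly $j+2$ times and then $x\mapsto\omega_j+a_2x$ exactly $d+1-j$ times. The composition is $x\mapsto(1-\lambda)^Nx+\omega_j(N+O(\eta))$. We choose $\omega_j$ so that it fixes $1$. Then $\omega_j=\lambda(1+O(\eta))$, and $\omega_j$ is a rational function of $n$.

By Remark 2.1 we need only consider states in which regimes of the same type have the same variance. We write these variances as $X_{t,j}$ for $C_j$, $X_{t,Q}$ for $Q$ and $X_{t,D}$ for $D$, and put

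$$M_t=\max(X_{t,1},\dots,X_{t,d},X_{t,Q}).$$

The integer $c_j$ will be stored as $X_{t,j}\approx u^{Nc_j}$, which is very close to one. The comparator accumulates many returns drawn from this variance. It becomes extremely small if $c_j>0$, and much larger otherwise. A relay turns this difference into a return of a prescribed size, which updates a chosen counter. The detector grows slowly unless the program accepts.

### 3.3 Transition probabilities

The chain $Z_t$ runs through independent *epochs*. Each position in the scheme below is a separate regime of the stated type. The symbol $G(x)$ denotes an independent geometric number on $\{1,2,\dots\}$ with mean $x$. A block is repeated $G(x)$ times by returning from its last regime to its first with probability $1-1/x$.

1. *Scan.* Visit $C_1,\dots,C_d,Q$.

2. *Reset.* Repeat $G(\eta^{-14})$ times the *reset round* $S_0,S_0,S_0,S_1,\dots,S_d$.

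3. *Computation.* Make $G(n^{r+2})$ passes through the program, coded as follows.

   - For an instruction (T) that tests $c_i$ and changes $c_j$, let $(k,l)=(j,j-1)$ for an addition and $(k,l)=(j-1,j)$ for a subtraction. First repeat $G(\eta^{-7})$ times the *test round* $C_i,Q,S_0,S_1,\dots,S_d$. Then make one *action round*: visit $S_0$, $Q$, a relay, and all of $S_0,\dots,S_d$ except $S_k$. The relay is $W_{k,l}$ if the test is $c_i>0$, and $W_{l,k}$ if it is $c_i\le0$.
   - For an instruction (C), make one action round as follows. Visit $S_0,S_0$. Then visit $S_{j-1}$ with probability $1/n$ and $S_j$ otherwise. Then visit all of $S_0,\dots,S_d$ except $S_j$.

4. *Output.* Make $G(\eta^{-7})$ test rounds for $c_1$, and visit $S_0,Q,W_{0,d+2}$. This last relay is the *alarm*. Then visit $D$ with probability $n^{-2}$, and start the next epoch.

Every round has $N$ steps, and the number $K$ of regimes does not depend on $n$. The chain is irreducible, and the optional visit to $D$ makes it aperiodic. An epoch has mean length $(N+o(1))\eta^{-14}$. Its first regime and its alarm therefore both have stationary probability $\pi_*\sim\eta^{14}/N$.

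The regime path of an epoch is called *regular* if all of the following hold:

- the reset has between $\eta^{-13}$ and $\eta^{-15}$ rounds;
- there are between $n^r$ and $n^{r+4}$ passes;
- every test has between $\eta^{-6}$ and $\eta^{-8}$ rounds;
- the program, run exactly with the coins of this path, gives the right answer;
- $D$ is not visited.

With at most $n^{r+4}$ passes there are $O(n^{-2}\eta^{-1})$ tests, and each violates the third requirement with probability at most $2\eta$. Together with Lemma 3.1, this shows that a path is regular with probability $1-O(n^{-2})$. A regular epoch has $O(\eta^{-15})$ steps, of which $O(\eta^{-9})$ come after the reset.

## 4 Statistical Properties of the Model

We first show that an epoch executes the program correctly. We then bound the moments of the variances, including the contribution of faulty epochs, and deduce the main theorem.

### 4.1 Behaviour during one epoch

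Call a shock *good* if $\delta\le|\varepsilon_t|\le1/\delta$. This fails with probability $O(\delta)$. For a good shock and active variance $h$, inequality (2.3) gives

$$\text{the weight of }C_j\text{ is }\begin{cases}\le\delta,&h\le2v_{j-1},\\ \ge1-\delta,&h\ge v_j/2.\end{cases}\tag{4.1}$$

The same holds for $D$ with $j=d+2$. The weight of $Q$ is at least $1-\delta$ if $h\ge R$.

Say that a step has *level* $0$ if $h\le2v_0$, and level $k\ge1$ if $v_k/2\le h\le2v_k$. Consider a round with good shocks and with levels $0,0,0,1,\dots,d$ in any order. By (3.2) and (4.1), the product of the multipliers of each counter is

$$(1-\lambda)^N(1+O(\delta)).\tag{4.2}$$

Replacing one level $j$ by $j-1$ multiplies this expression by $u^N$ for $C_j$ and leaves it unchanged for the other counters. The reverse replacement gives the factor $u^{-N}$.

Let $M$ be the value of $M_t$ at the start of an epoch. The epoch is *successful* if:

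- its path is regular and its shocks are good;
- the active variance at the alarm is at least $A/2$ when $n\in L$, and at most $2v_0$ when $n\notin L$;
- all its other active variances are at most $2\max(M,V)$;
- $M_t\le V$ at the start of the next epoch.

**Lemma 4.1.** *Given any starting state with $M\le A$ and any regular path, the epoch is successful with probability $1-O(n^{-2})$.*

**Proof.** All shocks are good with probability $1-O(\eta)$, and we condition on this. The shocks remain independent, and the mean of any weight changes by $O(\delta)$.

The bounds below are proved together, by induction on time. They keep every active variance below $2A$. Hence $\zeta y_t^2\le\omega$, and the ARCH term acts as an extra intercept in $[0,\omega]$. In the scan, the counters and the comparator change by factors $1+O(\eta)$ and additive terms $o(1)$, so the required bound holds there.

*The reset.* By (4.1) and the choice of $\omega_j$, a reset round takes a counter variance $x$ to a value $x'$ with

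$$|x'-1|\le(1-\lambda)|x-1|+O(\delta).$$

After at least $\eta^{-13}$ rounds, $|x-1|\le2Ae^{-1/\eta}+O(\delta/\lambda)=O(\eta^4)$. The multiplier of the comparator is at most $1-\eta^3/N$ at each step of the reset, so the comparator ends below one.

*Upper bound for the comparator.* Let $x$ and $x'$ be its values before and after a test round. Let $w_1,w_2$ be its weights at the first two steps. Its other $d+1$ weights are $1-O(\delta)$. Multiplying the $N$ multipliers gives

$$x'=x\left[1+\eta^3(\mu+\eta^2-w_1-w_2)+O(\eta^6)\right]+\xi,\qquad 0\le\xi=O(\omega).\tag{4.3}$$

If $x\ge2R$, then $w_2\ge1-\delta$ and so $x'\le x$. Otherwise $x'\le3R$. The $O(n^{-2}\eta^{-1})$ steps after the reset that lie outside test rounds contribute a total factor $1+o(1)$ and an additive term $o(1)$. Thus the comparator stays below $4R$ after the reset.

*The counters.* While the counter variances lie in $[1/2,2]$, the first two steps of every round have level $0$. By (4.2), a test round changes $\log X_{t,j}$ by $O(\lambda)$. Any other step changes it by $O(\eta)$. The total change is $O(n^{-2})$, so the counters do stay in $[1/2,2]$.

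Call a visit to a relay $W_{k,l}$ *correct* if it has level $k$ when the tested counter of the program is $\le0$, and level $l$ when that counter is $>0$. As long as all relay visits have been correct, (4.2) and the observation following it give, at the start of each round,

$$\log X_{t,j}=Nc_j\log u+O(\eta^4+\eta^{-9}\lambda)=Nc_j\log u+O(\eta^3).\tag{4.4}$$

*The tests.* Suppose that all earlier relay visits were correct and that $c_i$ is being tested. In each round, conditionally on the past, $Ew_1=m(X_{t,i})+O(\delta)$.

First let $c_i>0$. By (4.4), $X_{t,i}\ge1+\eta$. Since $m'(1)>0$, we have $Ew_1\ge\mu+3\eta^2$, and (4.3) gives

$$Ex'\le(1-\eta^5)x+O(\omega).$$

After at least $\eta^{-6}$ rounds, the mean of the comparator is at most $4Re^{-1/\eta}+O(\omega\eta^{-5})\le R^{-13}$. So with probability $1-O(1/R)$ it is at most $R^{-12}$ when it is active just before the relay. The weight of the relay is then at most $R^{-5}/\delta\le\delta R^{-4}$. Every relay $W_{k,l}$ that we use has $v_k\le R^4v_l$. Its variance is therefore $v_l(1+O(\delta))$, and the visit is correct.

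Now let $c_i\le0$. By (4.4), $Ew_1\le\mu+O(\eta^3)$. Since $x\ge\omega$, the active variance at the second step is at most $4x$, and (2.3) gives $Ew_2\le\sqrt x$. Dropping $\xi$ from (4.3) and inverting, we obtain

$$E\frac1{x'}\le\frac{1-\frac34\eta^5}{x}+\frac{\eta^3}{\sqrt x}\le\frac{1-\frac12\eta^5}{x}+\eta.$$

The last step uses $\eta^3/\sqrt x\le\eta^5/(4x)+\eta$. After at least $\eta^{-6}$ rounds, the mean of the reciprocal is at most $\omega^{-1}e^{-1/(2\eta)}+2\eta^{-4}\le3\eta^{-4}$. So with probability $1-O(\eta^{-4}/R)$ the comparator is at least $1/R$ when it is active just before the relay. The weight of the relay is then at least $1-2e^{-1/\delta}$. Its variance is $v_k(1+o(1))$, and the visit is correct.

Each relay visit is thus the first incorrect one with probability at most $\eta$. There are $O(n^{-2}\eta^{-1})$ visits, so all of them, including the alarm, are correct with probability $1-O(n^{-2})$. On a regular path the program gives the right answer. The remaining requirements follow from the bounds above. ∎

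### 4.2 Upper bounds for the moments

Write $\|\cdot\|_s$ for the $L^s$ norm.

**Lemma 4.2.** *Fix $s\ge1$. Let $X_t$ be the variance of a counter, of the comparator or, if $n\in L$, of the detector. For large $n$ and every initial state,*

$$\|X_t\|_s\le3\cdot2^{-\lfloor t/\tau\rfloor}X_0+6\tau\Big(2R^2+\zeta\max_{k<t}\|y_k^2\|_s\Big).\tag{4.5}$$

**Proof.** We find variables $B_t\ge0$, each a function of the state and the shock at time $t$, such that

$$X_{t+1}\le2R^2+\zeta y_t^2+B_tX_t\tag{4.6}$$

and, from every initial state,

$$\|B_0\cdots B_{k-1}\|_s\le3\quad(k\le\tau),\qquad \|B_0\cdots B_{\tau-1}\|_s\le\tfrac12.\tag{4.7}$$

By the Markov property, a product of $k$ consecutive factors then has conditional norm at most $3\cdot2^{-\lfloor k/\tau\rfloor}$, given the past. These bounds sum to $6\tau$. Iterating (4.6) and applying Minkowski's inequality gives (4.5).

*Counters and comparator.* Call a step *damping* for $C_j$ if a source $S_k$ with $k\ge j$ is active. Call it damping for $Q$ if any source, or $Q$ itself, is active. Set

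$$B_t=a_2+(b_2-a_2)(1-w(R\varepsilon_t))$$

at damping steps, and $B_t=b_2$ at other steps. At a damping step $\gamma|y_t|\ge R|\varepsilon_t|$, except possibly when $Q$ is active with variance below $R^2$. That case is covered by the term $2R^2$. Since $b_2>a_2$, inequality (4.6) holds.

Given the whole chain $Z$, the $B_t$ are independent. At damping steps $E(B_t^s\mid Z)\le a_2^s(1+O(1/R))$, because $E(1-w(R\varepsilon_t))=O(1/R)$. Over a reset or test round, the product of these conditional moments is at most $e^{-s\lambda N/2}$. For a counter this follows from (3.2). For the comparator it follows from

$$b_2a_2^{N-1}=1-\eta^3(1-\mu+o(1)).$$

Let $J$ count the times $t<\tau$ that lie outside reset and test rounds. Allowing for two incomplete rounds, there is a constant $\kappa$ such that

$$E\big((B_0\cdots B_{k-1})^s\mid Z\big)\le e^{-s\lambda k/2}(1+\kappa\eta)^{J+2N},\qquad k\le\tau.\tag{4.8}$$

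An epoch, or the remainder of one, contributes $O(n^{r+2})$ to $J$ on average. Each epoch lasts at least $\tau/n$ steps with probability at least $1/e$, so on average $O(n)$ epochs begin before time $\tau$. Wald's identity gives $EJ\le J_0=O(n^{r+3})$ from every initial regime.

We now use Khasminskii's argument. Summing over increasing $i$-tuples of times and applying the Markov property gives $E\binom Ji\le J_0^i$. Since $\eta J_0=O(n^{-3})$,

$$E(1+\kappa\eta)^J\le\sum_{i\ge0}(\kappa\eta J_0)^i=1+o(1).$$

As $\lambda\tau\to\infty$, (4.7) follows from (4.8).

*Detector.* Let $B_t$ be its multiplier. Then (4.6) holds, and a product of at most $\tau$ factors is at most $e$. By Markov's inequality, the first complete epoch ends before time $\tau$ with probability $1-O(1/n)$.

With probability $1-O(n^{-2})$, that epoch contains a step with a good shock and active variance at least $A/2$. If the epoch starts with $M\le A$, this follows from Lemma 4.1, because $n\in L$. If $M>A$, such a step occurs in the scan. At that step $B_t\le1/10+2\delta$, by (4.1). Hence the product of all $\tau$ factors is at most $0.3$ with probability $1-o(1)$, which proves (4.7). ∎

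Let $F_t$ be the event that the alarm is active at time $t$ and its epoch is not successful.

**Lemma 4.3.** *Let $\zeta=0$. Under the standard start, and in every stationary solution,*

$$EM_t\le v_0,\qquad \limsup_{t\to\infty}P(F_t)=O(\pi_*n^{-2}).$$

**Proof.** For the standard start, the first bound follows from (4.5) with $s=1$, since $\tau R^2=o(v_0)$. In a stationary solution, (4.5) and dominated convergence over the initial state give $E\min(X_t,x)\le12\tau R^2$ for every $x$. Letting $x\to\infty$ gives the same bound.

The chain $Z$ is stationary and each epoch has exactly one alarm step. So the probability that time $t$ is the alarm of an irregular epoch is $O(\pi_*n^{-2})$. A regular epoch containing $t$ began at one of the preceding $O(\eta^{-15})$ times. For large $t$ these times are all positive. By Markov's inequality, the probability that $M_k>V$ at one of them is $O(\eta^{-15}R^{-4})$, which is negligible. In the remaining case Lemma 4.1 applies and contributes $O(\pi_*n^{-2})$. ∎

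### 4.3 Stability

**Theorem 4.1.** *Let $L$ be decidable in linear space, and consider the models of Section 3. Their number of regimes does not depend on $n$, and their parameters are rational functions of $(n,\hat\mu,\zeta)$ with rational coefficients. For every $p\ge2$, all sufficiently large $n$, and all $\hat\mu,\zeta$ satisfying (3.1), we have $a_{2j}<1$ and $b_{2j}\le1+1/n$ in every regime, and the following hold.*

1. *If $n\in L$, then $\sup_tE|y_t|^p<\infty$ under the standard start, and there is a stationary solution with $E|y_t|^p<\infty$.*
2. *If $n\notin L$, then $\sup_tE|y_t|^{1/p}=\infty$ under the standard start.*
3. *If $n\notin L$ and $\zeta=0$, then there is no stationary solution.*

**Proof.** The statements about the parameters follow from Section 3.

*Part 1.* Let $s=p/2$ and $Y_t=\max_{k\le t}\|y_k^2\|_s$, which is finite for each $t$. The variance of a source or a relay at time $t\ge1$ is at most $A+\zeta y_{t-1}^2$. With Lemma 4.2 this gives

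$$Y_t\le K\|\varepsilon_0^2\|_s\,\big(A+3+12\tau R^2+6\tau\zeta Y_{t-1}\big).$$

Since $\tau\zeta\to0$ as $n\to\infty$, the sequence $Y_t$ is bounded for large $n$. So are the $s$-th moments of all the variances. The state process is a Feller chain on $\{1,\dots,K\}\times[\omega,\infty)^K$, and its laws are tight. By the Krylov–Bogolyubov theorem, a weak limit of their time averages is invariant. By Fatou's lemma it satisfies the same moment bounds.

*Part 2.* Let $s=1/(2p)$. Consider an epoch that starts with $M\le V$. Let $T$ be its length and $\mathcal E$ the event that it is successful. On $\mathcal E$, every active variance is at most $2V$. By (4.1), each multiplier of the detector is then at least

$$(1-\delta)(1+1/\tau)\ge e^{1/(2\tau)}.$$

Also $P(\mathcal E)=1-O(n^{-2})$ and $P(\mathcal E,\,T\ge\tau/n)\ge1/3$. Uniformly in the starting state,

$$E\big(1_{\mathcal E}\,e^{sT/(2\tau)}\big)\ge1-O(n^{-2})+\frac{s}{6n}\ge1+\frac{s}{7n}.$$

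A successful epoch ends with $M_t\le V$, so this estimate can be iterated. An epoch starts at time zero with probability $\pi_*$. If $T_{\max}$ is the largest length of a regular epoch, it follows that

$$\sum_{t\le kT_{\max}}EX_{t,D}^s\ge\pi_*\Big(1+\frac s{7n}\Big)^k\qquad(k\ge1).$$

Hence $\sup_tEX_{t,D}^s=\infty$.

Choose $l$ such that all $l$-step transition probabilities of $Z$ are positive. Since $X_{t+l,D}\ge10^{-l}X_{t,D}$, the moment $E|y_{t+l}|^{2s}$ is at least a positive multiple of $EX_{t,D}^s$, with a constant independent of $t$. This proves part 2.

*Part 3.* Suppose that a stationary solution exists. Let $w_t$ and $B_t$ be the weight and the multiplier of the detector. We bound $Ew_t$ according to the active regime. The regime $D$ has probability $\pi_*n^{-2}$. At the alarm of a successful epoch, $w_t\le\delta$. Outside $D$ and the alarm, the active variance is at most $v_d+M_t$. Lemma 4.3 and (2.3) give

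$$Ew_t\le O(\pi_*n^{-2})+\delta+R^{-2d-5}\sqrt{2v_d}=O\Big(\frac1{n\tau}\Big).$$

By concavity of the logarithm, $\log B_t\ge\log(1+1/\tau)-3w_t$. Thus $E\log B_t>0$ for large $n$.

On the other hand,

$$\frac1t\sum_{k<t}\log B_k\le\frac{\log X_{t,D}-\log X_{0,D}}t.$$

The right side tends to zero in probability, by stationarity. The left side is uniformly bounded and has mean $E\log B_0$. Hence $E\log B_0\le0$, a contradiction. ∎

For example, trial division works in linear space. Taking $\hat\mu=\mu$ and $\zeta=0$, we get a rational curve in the parameter space whose point at a large integer $n$ is stable exactly when $n$ is prime.

## 5 Computational Lower Bounds

In this section a model is given by rational parameters, with numerators and denominators in binary. Its description length is $\ell$.

**Theorem 5.1.** *There are an integer $K$ and a constant $\alpha>0$ such that each of the following problems is PSPACE-hard, under polynomial-time many-one reductions, for MS-CGARCH models with $K$ regimes.*

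1. *Decide whether the model is stable. This remains hard when all ARCH coefficients are positive.*
2. *Decide whether the model has a stationary solution.*
3. *Given a stable model and a rational $x>0$, distinguish $\limsup_tEy_t^2\le x$ from $\liminf_tEy_t^2\ge2^{\alpha\ell}x$, under the standard start.*

*For every fixed $\epsilon>0$, all three remain hard when $a_{2j}<1$ and $b_{2j}\le1+\epsilon$ for all $j$.*

**Proof.** The truth of quantified Boolean formulas is PSPACE-complete [17] and is decidable in linear space. Encode a formula as the integer $n$ whose binary expansion is a $1$ followed by the code of the formula. Let $L$ be the set of integers that encode true formulas. The finitely many small $n$ can be sent to fixed instances.

We must compute a rational $\hat\mu$ satisfying (3.1). We have

$$\mu=\frac{2}{\sqrt{2\pi}}\int_0^\infty\tanh(z/2)\,e^{-z^2/2}\,dz,$$

and the integrand is analytic and bounded in the strip $|\operatorname{Im}z|\le2$. To obtain $k$ binary digits, truncate the integral at $O(k)$ and integrate a Taylor polynomial of degree $O(k)$ on each unit interval. This takes time polynomial in $k$, and $k=O(\log n)$ suffices.

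With $\zeta=0$ or $\zeta=R^{-15}/A$, the whole model is therefore computable in time polynomial in $\log n$, and $\ell=O(\log n)$. Theorem 4.1 gives part 1 with either choice of $\zeta$, and part 2 with $\zeta=0$.

For part 3, take $\zeta=0$ and change the type of the detector to $S_0$. Lemmas 4.1 and 4.3 are unaffected, since they do not use the coefficients of the detector. The new model is stable, because $Ey_t^2\le A+EM_t$. If $n\in L$, Lemma 4.3 gives

$$\liminf_tEy_t^2\ge\pi_*A/3.$$

If $n\notin L$, it gives

$$\limsup_tEy_t^2\le O(v_d)+O(A\pi_*n^{-2})=O(A\pi_*n^{-2}).$$

Put $x=A\eta^{14}/n$. For large $n$, the first bound exceeds $\sqrt n\,x$ and the second is below $x$. Finally, $\sqrt n\ge2^{\alpha\ell}$ for a suitable constant $\alpha>0$. ∎

Part 3 limits the quality of upper bounds for the second moment. Suppose a bound for $\limsup_tEy_t^2$ is valid for all stable models with $K$ regimes and is computable in polynomial time. Unless P = PSPACE, it exceeds the true value by a factor of at least $2^{\alpha\ell}$ for infinitely many of these models.

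## 6 The Case of Two Regimes

The applications in [2] use $K=2$. For this case we give an obstruction that needs no complexity assumption.

An *o-minimal structure* on the real field is a family of subsets of the spaces $\mathbb R^k$ with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Each of its subsets of $\mathbb R$ is a finite union of points and intervals.

Wilkie [19] proved that one such structure contains the graphs of all everywhere-defined Pfaffian functions, among them the exponential and the normal distribution function. That structure contains every set described by a finite formula using these two functions, logarithms, arithmetic, spectral radii, inequalities and quantifiers over real numbers.

The idea of finding infinitely many changes of stability along a curve is due to Kozyakin [13], who used it for desynchronized linear systems.

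**Theorem 6.1.** *The set of stable MS-CGARCH parameters with $K=2$ belongs to no o-minimal structure that contains the graph of the exponential function.*

**Proof.** Let $p_{ij}=1/2$ and $\gamma_1=\gamma_2=1$, and let the ARCH coefficients be zero. For $x>0$ and $0<q<1$, set

$$a_{01}=a_{21}=b_{21}=q,\qquad b_{01}=q^{-x},$$

$$a_{02}=b_{02}=1/q,\qquad a_{22}=1/81,\qquad b_{22}=9\cdot81^x.$$

With $w_t=w(y_t)$, the recursions are

$$H_{t+1,1}=qw_t+q^{-x}(1-w_t)+qH_{t,1},\qquad H_{t+1,2}=1/q+B_tH_{t,2},$$

where $B_t=a_{22}w_t+b_{22}(1-w_t)$. The first variance is bounded, and $Ey_t^2=\frac12E(H_{t,1}+H_{t,2})$.

Fix an integer $k\ge1$ and let $q\to0$. In this proof, call a shock good if $q^{1/20}\le|\varepsilon_t|\le q^{-1/20}$. Any $k+1$ consecutive shocks are good with probability $1-o(1)$. If the shock is good and the active variance is at least $q^{-1/5}$, then $1-w_t$ is smaller than every power of $q$. Note that $H_{t,2}\ge1/q$ for $t\ge1$.

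*Stability at $x=k-3/4$.* If $1-w_t\ge q^{1/20}$, then

$$H_{t+i,1}\ge q^{1/20-x+i-1}\ge q^{-1/5}\qquad(1\le i\le k).$$

So among $k+1$ consecutive steps with good shocks, at most one has $1-w_t\ge q^{1/20}$. From every state, the product of $k+1$ consecutive $B_t$ therefore has mean at most

$$b_{22}a_{22}^k+o(1)=\tfrac13+o(1).$$

For small $q$ this gives $EH_{t+k+1,2}\le\frac12EH_{t,2}+\text{const}$, and the model is stable.

*Instability at $x=k-1/4$.* Suppose $H_{t,1}\le2q^{1/4}$. This holds at $t=1$ with positive probability, namely when $|\varepsilon_0|$ is large. With conditional probability $1/2-o(1)$, we have $Z_t=1$ and the shocks at times $t,\dots,t+k$ are good. On this event $w_t=o(1)$. By induction, whichever regimes follow,

$$H_{t+i,1}=(1+o(1))\,q^{i-1-x}\qquad(1\le i\le k+1).$$

In particular, $H_{t+k+1,1}\le2q^{1/4}$ again. Meanwhile the second variance has been multiplied by at least $(b_{22}-o(1))a_{22}^k=3-o(1)$. Repeating this event $i$ times shows that $EH_{1+i(k+1),2}$ is at least a positive multiple of $(3/2-o(1))^i$. For small $q$ the model is unstable.

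Consider the set of $x>0$ for which the model is stable for all sufficiently small $q$. It contains every $k-3/4$ and no $k-1/4$, so it is not a finite union of points and intervals. But it is defined from the stability region using only the exponential, arithmetic and real quantifiers. The theorem follows. ∎

**Remark 6.1.** When the ARCH coefficients vanish, the matrix $\mathbf C$ of [2] is the Kronecker product of a stochastic matrix and $\operatorname{diag}(a_{21},\dots,a_{2K})$. Its spectral radius is then $\max_ja_{2j}$, which equals $1/81$ in the unstable models above. So the sufficiency statement in Theorem 3.1 of the arXiv version of [2] does not hold without a further assumption. Its derivation replaces $b_{2j}+|a_{2j}-b_{2j}|$ by $a_{2j}$, which is valid only when $b_{2j}\le a_{2j}$.

## 7 Conclusion

Adding return-dependent component weights to the Markov switching GARCH model changes the nature of its stability problem. With a suitable fixed number of regimes, the stability region encodes any given linear-space set of integers, up to finitely many exceptions. Unless P = PSPACE, there is no exact polynomial-time criterion for the whole model class, and polynomial-time variance bounds must sometimes be exponentially loose. With two regimes, formulas in the usual functions already fail.

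We have not tried to minimize the number of regimes in Theorem 5.1, and we do not know whether hardness holds for $K=2$. We also do not claim that the exact decision problems lie in PSPACE. All our constructions use some $b_{2j}>1$, so they leave room for simple exact criteria when every persistence coefficient is at most one.

## References

[1] Abramson, A., Cohen, I. (2007). On the stationarity of Markov-switching GARCH processes. *Econometric Theory*, 23, 485–500.

[2] Alemohammad, N., Rezakhah, S., Alizadeh, S. H. (2013). Markov switching component GARCH model: stability and forecasting. arXiv:1303.5525.

[3] Baeumer, B., Kresin, C. (2026). Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

[4] Bauwens, L., Storti, G. (2009). A component GARCH model with time varying weights. *Studies in Nonlinear Dynamics and Econometrics*, 13(2).

[5] Bhatnagar, N., Bogdanov, A., Mossel, E. (2010). The computational complexity of estimating convergence time. arXiv:1007.0089.

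[6] Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics*, 31, 307–327.

[7] Braverman, M., Rojas, C., Schneider, J. (2015). Tight space-noise tradeoffs in computing the ergodic measure. arXiv:1508.05372.

[8] Cline, D. B. H., Pu, H. H. (2004). Stability and the Lyapounov exponent of threshold AR-ARCH models. *Annals of Applied Probability*, 14, 1920–1949.

[9] Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50, 987–1007.

[10] Fischer, P. C., Meyer, A. R., Rosenberg, A. L. (1968). Counter machines and counter languages. *Mathematical Systems Theory*, 2, 265–283.

[11] Gamarnik, D. (2002). On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 27, 272–293.

[12] Haas, M., Mittnik, S., Paolella, M. S. (2004). A new approach to Markov-switching GARCH models. *Journal of Financial Econometrics*, 2, 493–530.

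[13] Kozyakin, V. S. (2013). Algebraic unsolvability of problem of absolute stability of desynchronized systems revisited. arXiv:1301.5409.

[14] Liu, J.-C. (2006). Stationarity of a Markov-switching GARCH model. *Journal of Financial Econometrics*, 4, 573–593.

[15] Meitz, M., Saikkonen, P. (2008). Stability of nonlinear AR-GARCH models. *Journal of Time Series Analysis*, 29, 453–475.

[16] Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

[17] Stockmeyer, L. J., Meyer, A. R. (1973). Word problems requiring exponential time. *Proceedings of the 5th ACM Symposium on Theory of Computing*, 1–9.

[18] Tai, W. (2026). Spectral characterisation of covariance existence in Markov-switching affine recurrences. arXiv:2607.09994.

[19] Wilkie, A. J. (1999). A theorem of the complement and some new o-minimal structures. *Selecta Mathematica*, 5, 397–421.
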